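# On the Sharp Power Law of Branching Compression Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franz bounded the algorithmic information between two leaves of a branching compression hierarchy (BCH) by a power $d^{-\nu}$ of their distance, assuming that every node distributes the information of its ancestors uniformly. We replace this assumption by a checkable condition on the lengths and positions of the parameters and prove that his bound still holds on average. When the complexities of the nodes are comparable, the exponent doubles to $2\nu$. Both statements follow from one inequality whose leading term is attained, constant included. Averaging is unavoidable. We also derive power laws for hierarchies with arbitrary features and linear or memoryless branchings, and find the exact worst-case exponent in the linear case.

**Keywords:** Hierarchical compression · Shortest features · Algorithmic mutual information · Power laws · Shearer's inequality

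## 1 Introduction

A learner who searches for short descriptions of data needs to know where the dependencies lie. The faster they fade with distance, the more of the search can be done locally. It is therefore useful to know what rate of decay is forced by the way in which the data were generated.

For random data generated along a tree, Lin and Tegmark [2] showed that the mutual information of two symbols can decay like a power of their distance. Recent work examines this effect under temperature sampling [3] and for conditional mutual information [4]. General bounds for networks of noisy channels come from strong data processing inequalities [5], and Gerencsér and Harangi [6] obtained universal bounds for factors of i.i.d. processes on regular trees. These results concern probability distributions. They do not cover an individual string computed by a tree of arbitrary programs, whose edges need be neither noisy nor alike.

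That setting was introduced by Franz [1]. In a branching compression hierarchy, each node is computed by its shortest feature from a substring of its parent. At level $l$ this substring has a fraction $\alpha_l$ of the parent's complexity. For leaves $x_i,x_j$ at distance $d_{ij}$ with common ancestor $q_h$, the main theorem of [1] gives, up to an additive term,

$$I(x_i:x_j)\le K(q_h)\prod_{l=1}^h\alpha_l\le K(q_h)\,d_{ij}^{-\nu}.\tag{1.1}$$

Its key assumption is that each of these substrings receives exactly its proportional share of the information about $q_h$. Franz points out that nothing guarantees this. The underlying theory of features has since been revised [7], but we know of no improvement of (1.1).

In this paper we dispense with the uniformity assumption. We prove a sharp bound on the mean information between leaves, whose leading term never exceeds (1.1) and decays like $d^{-2\nu}$ when the nodes have comparable complexity. We then extend the method beyond shortest features.

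## 2 Preliminaries

Strings are binary, $l(x)$ is the length of $x$, logarithms have base 2, and $t_+=\max\{t,0\}$. We fix an optimal prefix machine, write $f(p)$ for the output of program $f$ on auxiliary input $p$, and let $K$ be prefix complexity. Following [7], $f$ is a *feature* of $x$ with *parameter* $p$ if $f(p)=x$ and $l(f)+l(p)<l(x)$.

We use the symmetric information $I(x:y)=K(x)+K(y)-K(x,y)$. For boundedly many strings of length $O(n)$, the following standard relations hold up to $O(\log n)$, also with extra conditions [8]:

- $K(x)\le l(x)$ and $K(x,y)=K(x)+K(y|x)$.
- $I(x:y)=K(y)-K(y|x)$, which is the definition used in [1].
- $0\le I(x:y)\le K(x)$ and $I(z:y)\le I(z:x)+K(y|x)$.
- $K(x,y,z)+K(z)\le K(x,z)+K(y,z)$.

All leaves of a tree have the same depth, and inner nodes have between 2 and $b$ children. Leaves have height 0 and are numbered from left to right. The subtree of $w$ includes $w$ and has $N_w$ leaves. A child $c$ of $w$ has weight $\pi_c=N_c/N_w$.

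Throughout, $n\ge2$ bounds the lengths of the node strings, and $\varepsilon$ is a tolerance that is at least a sufficiently large constant times $\log n$. Unless stated otherwise, constants depend only on the machine and on $b$.

## 3 Branching Doubles the Power Law Exponent

The argument rests on a dichotomy. A shortest feature either adds almost nothing to its parameter or produces an incompressible string. The pieces of an incompressible string are nearly independent, so its information about any other string is divided among them. If the leaves are to remain complex despite dissipation, information must be added repeatedly, and every addition forces such a division. This happens on both branches between two leaves, whereas (1.1) uses only one.

**Definition 1 (Hierarchies).** A *hierarchy* assigns a string $q_w$ to each node of a tree. Each non-root node also carries a parameter $p_w$, a substring at a specified position in its parent's string, and $q_w=f_w(p_w)$ for some program $f_w$. For leaves we write $x_i=q_i$. The hierarchy is a *BCH* if every $f_w$ is a shortest feature of $q_w$ with parameter $p_w$.

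Numbers $\alpha_l\in(0,1]$ are *dissipation rates* if

$$K(p_c)\le\alpha_lK(q_w)+\varepsilon$$

for every node $w$ of height $l$ and every child $c$. The *overlap* $\beta_w$ of an inner node is the least number in $[1/b,1]$ such that each position of $q_w$ is read by children of total weight at most $\beta_w$.

For distinct nodes $u,u'$ of equal height, let

$$\bar I(u,u')=\mathbb E_{i,j}\,I(x_i:x_j),$$

where $i$ and $j$ are independent uniform leaves of the subtrees of $u$ and $u'$. Only the positions are random here. The strings are fixed.

**An Example.** Let a root with $L$ random bits have four children, two reading its left half and two its right half. Each child interleaves its parameter with $L/2$ new random bits and branches in the same way. Then $\alpha_l=\beta_w=1/2$. A leaf at depth $h$ holds $L2^{-h}$ bits of the root, which is the bound (1.1). Now take two children of the root that read the same half. Leaves below them share these bits only if they choose the same half at every later step. Their mean information is therefore about $2L\cdot4^{-h}$.

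**Definition 2 (Pure hierarchies).** A non-root node is *passive* if $K(q_w)\le K(p_w)+\varepsilon$, and *active* otherwise. A hierarchy is *pure* if every active node satisfies $K(q_w)\ge l(q_w)-\varepsilon$ and $K(p_w)\ge l(p_w)-\varepsilon$.

**Lemma 1 (Shortest features imply purity).** *Every BCH is pure.*

We use two assumptions.

**(A1)** If $w$ is not the root and $z$ is the string or the parameter of a node outside the subtree of $w$, then $I(z:q_w)\le I(z:p_w)+\varepsilon$.

**(A2)** Every active inner node satisfies $\beta_w\,l(q_w)\le l(p_w)+\varepsilon$.

Assumption (A1) is our version of the independence assumptions of [1]. For any ancestor $v$ of $w$, the chain rule gives

$$I(z:q_w)-I(z:p_w)\le I(q_v:q_w\mid p_w)+I(z:p_w,q_w\mid q_v)+O(\log n).$$

The first term is small if the feature tells nothing further about the ancestor once the parameter is known, as the proof in [1] also requires. The second is small if different branches are independent given their common ancestor. We need this for inner nodes too, while [1] asks it of leaves only.

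Assumption (A2) takes the place of uniformity and can be verified from lengths and positions alone. If $q_w$ is the concatenation of equally long parameters of equally weighted children, it suffices that these are no longer than $p_w$. Some such condition is necessary. If each feature appends random bits to its parameter and all children read just that parameter again, there is no decay, however small the $\alpha_l$ are.

We say that an inner node $w$ has *sharing rate* $\gamma_w\in[1/b,1]$ if

$$\sum_c\pi_c\,I(z:p_c)\le\gamma_w\,I(z:q_w)+O(\varepsilon)\tag{3.1}$$

for all strings $z$ of length at most $n$. The sum is over the children of $w$, and the constant must be the same for all $w$ and $z$.

**Lemma 2 (Incompressible nodes divide information).** *Every inner node has sharing rate 1. If $K(q_w)\ge l(q_w)-\varepsilon$, then $w$ has sharing rate $\beta_w$.*

**Lemma 3 (Decay along two branches).** *Let a hierarchy satisfy (A1) and have sharing rates $\gamma_w$. Let $u\ne u'$ have height $h-1$. For a leaf $i$ of either subtree, let $\Gamma_i$ be the product of the $\gamma_w$ over its ancestors of heights $1,\dots,h-1$. There is an $e=O(h\varepsilon)$ such that $J_{ij}=(I(x_i:x_j)-e)_+$ satisfies*

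$$\mathbb E_i\frac{J_{ij}}{\Gamma_i}\le K(p_j)\ \text{ for all }j,\qquad \mathbb E_j\frac{J_{ij}}{\Gamma_j}\le K(p_i)\ \text{ for all }i,\tag{3.2}$$

$$\mathbb E_{i,j}\frac{J_{ij}}{\Gamma_i\Gamma_j}\le(K(p_u)-\varepsilon)_+.\tag{3.3}$$

Relating the products $\Gamma_i$ to the dissipation rates yields the main result.

**Theorem 1 (Power law with doubled exponent).** *Consider a BCH, or any pure hierarchy, that satisfies (A1). Let $u\ne u'$ be nodes of height $h-1$ whose parents have complexity at most $Q$. Suppose that $K(p_i)\ge Q/\Lambda>0$ for all leaves of their subtrees, and put $A=\alpha_1\cdots\alpha_h$. If (A2) holds, then*

$$\bar I(u,u')\le QA\cdot\min\{1,\ \alpha_h\Lambda^2A\}+O(h\varepsilon).\tag{3.4}$$

*If instead (A2) holds with $\beta_w^\kappa$ in place of $\beta_w$ for some $\kappa>0$, then*

$$\bar I(u,u')\le Q\big(\Lambda A+O(\Lambda h\varepsilon/Q)\big)^{2/\kappa}+O(h\varepsilon).\tag{3.5}$$

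To compare this with (1.1), let $u,u'$ be children of $v$ and take $Q=K(q_v)$. With the average branching factor $\bar b=N_v^{1/h}$ and the exponent $\nu=\frac1h\sum_l\log_{\bar b}(1/\alpha_l)$, we have $A=N_v^{-\nu}\le d_{ij}^{-\nu}$. The first factor in (3.4) is thus Franz's bound. The second is a further power of the distance whenever $\Lambda$ is bounded. By Markov's inequality, all but a fraction $1/\lambda$ of the pairs satisfy $\lambda$ times the bound (3.4).

The variant (3.5) gives a power law whenever the overlaps are bounded away from 1 and the ratios $l(q_w)/l(p_w)$ and $\Lambda$ are bounded. The doubling can also be stated directly in terms of distance.

**Corollary 1 (Decay with distance).** *Let a pure hierarchy on a $b$-ary tree with $N$ leaves satisfy (A1) and (A2). Suppose that $K(q_w)\le Q$ at all nodes, $K(p_i)\ge Q/\Lambda$ at all leaves, and $\alpha_1\cdots\alpha_h\le ab^{-\nu h}$ for all $h$, where $\nu\ge0$. For every integer $2\le d\le N/4$, the mean of $I(x_i:x_j)$ over the pairs with $d\le j-i<2d$ is*

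$$O\big(a^2\Lambda^2Q\,d^{-2\nu}+\varepsilon\log d\big).$$

## 4 The Bound Is Attained

One family of hierarchies attains both regimes of (3.4). It extends the example above by a last step that retains the oldest bits. In this section constants may depend on $k,h,r$, and $\sim$ refers to $L\to\infty$.

**Theorem 2 (Sharpness).** *Fix integers $k,h\ge2$ and $r\ge0$. For infinitely many $L$ there is a pure hierarchy of depth $h$ and branching factor $2k$ that satisfies (A1) and (A2), with*

$$\varepsilon=O(\log L),\quad\alpha_1=k^{-r},\quad\alpha_2=\dots=\alpha_h=1/k,\quad Q\sim L,\quad\Lambda\sim k^{r+1},$$

*and has the following properties.*

1. *For two children $u,u'$ of the root $v$, both sides of (3.4) are asymptotic to $Lk^{-(h-1)-\max\{r,h-2\}}$.*
2. *Some pairs of leaves below $u,u'$ have $I(x_i:x_j)\sim k^{\min\{r,h-2\}}QA$.*
3. *Every leaf has $I(q_v:x_i)\sim k^{\min\{r,h-2\}}QA$.*

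*For a suitable optimal prefix machine, depending on $k,h,r$, these hierarchies can be chosen to be BCHs.*

By the first property, the exponent, the dependence on $\Lambda$ and the leading constant are all best possible. By the second, individual pairs can exceed (1.1) by a power of their distance, so the average cannot be removed. The third shows that Theorem 1 cannot be obtained by averaging the argument of [1]. That argument passes through the estimate $I(q_v:x_i)\le QA$, which here fails at every leaf when $r\ge1$ and $h\ge3$.

## 5 Arbitrary Features Also Create Power Laws

With arbitrary features, a node can be redundant and add information at the same time. We treat two families of such nodes on $b$-ary trees. Call two strings *equivalent* if each has complexity at most $\varepsilon$ given the other. Constants may now depend on the pattern.

A *linear pattern* consists of subspaces $V_1,\dots,V_b$ of $V=\mathbb F_2^m$, not all zero. For a binary $m\times L$ matrix $Y$ and a subspace $Z\subseteq V$, let $ZY$ list the rows $y^TY$ for $y$ in a fixed basis of $Z$. A node *follows* the pattern if its string is equivalent to some $Y$ with $L\le n$ and $K(Y)\ge mL-\varepsilon$, and the parameter of its $c$th child is equivalent to $V_cY$. Put

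$$\gamma=\max_{Z\ne0}\ \frac1b\sum_c\frac{\dim(Z\cap V_c)}{\dim Z}.$$

A *memoryless pattern* is a rational distribution $\mu$ on $\Sigma^b$, other than a point mass, where $\Sigma$ is finite. Its marginals are denoted by $\mu_c$. A node *follows* it if its string is equivalent to a $b\times L$ array $Y$, with $L\le n$, whose columns have empirical distribution $\mu$ and which satisfies $K(Y)\ge LH(\mu)-\varepsilon$. The parameter of the $c$th child must be equivalent to the row $Y_c$. Put

$$\gamma=\sup_{\mu'\ll\mu,\ \mu'\ne\mu}\ \frac1b\sum_c\frac{D(\mu'_c\|\mu_c)}{D(\mu'\|\mu)}.$$

Here $H$ is entropy and $D$ is relative entropy. Both constants $\gamma$ are familiar from Brascamp–Lieb inequalities [9–11].

**Theorem 3 (Exponents for arbitrary features).** *Suppose that (A1) holds and that all inner nodes follow one linear or memoryless pattern. Then distinct nodes $u,u'$ of height $h-1$ satisfy*

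$$\bar I(u,u')\le K(p_u)\,\gamma^{2(h-1)}+O(h\varepsilon),\tag{5.1}$$

*a power law with exponent $2\log_b(1/\gamma)$. Moreover:*

1. *A linear pattern has $\gamma<1$ if and only if $\bigcap_cV_c=0$. A memoryless pattern has $\gamma<1$ if and only if no nonconstant function on the support of $\mu$ is determined by each coordinate alone.*
2. *The exponent is optimal for every linear pattern with $V_1\cap V_2\ne0$. For each fixed $h$ and infinitely many $L$, there is such a hierarchy with inner nodes of complexity $\sim mL$, with $\varepsilon=O(\log L)$, and with $\bar I(u,u')\ge(1-o(1))L\gamma^{2(h-1)}$.*

The triangle of [1], with three independent random corners and a child for each side, follows the pattern of the coordinate planes in $\mathbb F_2^3$. A subspace $Z$ lies in at most $3-\dim Z$ of these planes and loses one dimension in each of the others. Hence $\gamma=2/3$, attained at $Z=V$. This equals the dissipation rate, so the worst-case exponent is exactly $2\nu$. In contrast, three planes through a common line have the same dissipation rate and $\gamma=1$. Dissipation alone therefore forces no decay for arbitrary features.

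## 6 Discussion

The power law of a compression hierarchy does not require information to be spread uniformly. On average it follows from the shortness of the features, their independence and the layout of the parameters. When the nodes have comparable complexity, it is twice as steep as the previous bound.

The result has a price. It concerns the mean, as it must. It uses independence at inner nodes, and it has an error of order $\varepsilon$ per level where [1] states a constant. Logarithmic errors are also present in the revised theory of features [7].

We do not know whether independence of the leaves alone suffices, or whether one machine admits the extremal BCHs of Theorem 2 at all depths. The exact worst-case exponent for memoryless patterns is left open as well.

## A Proofs

**Proof (Lemma 1).** By [7, Lemma 2.2], there are a constant $C$ and a program of length $C$ that is a feature of every $x$ with $K(x)<l(x)-C$. If $q_w$ is such a string, then $l(f_w)\le C$ and $w$ is passive. Otherwise

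$$l(f_w)+l(p_w)-C<l(q_w)-C\le K(q_w)\le l(f_w)+K(p_w)+O(\log n),$$

which gives both inequalities of Definition 2. □

**Proof (Lemma 2).** Since $K(p_c|q_w)=O(\log n)$, each child satisfies

$$I(z:p_c)\le I(z:q_w)+O(\log n).\tag{A.1}$$

This proves the first claim. For the second we follow the usual proof of Shearer's inequality [12]. Cut $q_w$ at the endpoints of its children's parameters into at most $2b+1$ pieces $y_t$, and put

$$\Delta_t=l(y_t)-K(y_t\mid y_1,\dots,y_{t-1},z)\ge-O(\log n).$$

The chain rule and incompressibility give

$$\sum_t\Delta_t=l(q_w)-K(q_w|z)+O(\log n)\le I(z:q_w)+O(\varepsilon).$$

Let $S_c$ index the pieces of $p_c$. Expand $K(p_c|z)$ by the chain rule and add all earlier pieces to the conditions. This yields

$$I(z:p_c)\le l(p_c)-K(p_c|z)+O(\log n)\le\sum_{t\in S_c}\Delta_t+O(\log n).$$

In the weighted sum over $c$, each $\Delta_t$ has a coefficient between 0 and $\beta_w$, and (3.1) follows. □

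**Proof (Lemma 3).** Let $w$ be a non-root inner node, and let $z$ be the string or parameter of a node outside its subtree. Put $a=I(z:p_w)_+$ and $a_c=I(z:p_c)_+$. By (A1), (A.1), (3.1) and $\gamma_w\ge1/b$, there is a positive $\delta=O(\varepsilon)$, independent of $w$ and $z$, such that

$$0\le a_c\le a+\delta,\qquad\sum_c\pi_ca_c\le\gamma_w(a+\delta).$$

For $t\ge0$, the function $y\mapsto(y-t-\delta)_+$ is convex and vanishes at 0. On $[0,a+\delta]$ it is therefore at most $y\,(a-t)_+/(a+\delta)$. Hence

$$\frac1{\gamma_w}\sum_c\pi_c\big(I(z:p_c)-t-\delta\big)_+\le\big(I(z:p_w)-t\big)_+.$$

Choosing children with probabilities $\pi_c$ leads to a uniform leaf. Induction on the height thus gives, with $e_0=(h-1)\delta$,

$$\mathbb E_i\frac{(I(z:p_i)-t-e_0)_+}{\Gamma_i}\le\big(I(z:p_u)-t\big)_+\tag{A.2}$$

for every $t\ge0$ and every $z$ carried by a node outside the subtree of $u$. The same holds for $u'$.

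Applying (A1) first at $i$ and then at $j$ gives $I(x_i:x_j)\le I(p_i:p_j)+2\varepsilon$. Choose a positive $t_0=O(\varepsilon)$ such that $I(y:y')-t_0\le K(y)-\varepsilon$ for all strings of length at most $n$, and set $e=2\varepsilon+t_0+2e_0$. From (A.2) with $z=p_j$ and $t=t_0+e_0$,

$$\mathbb E_i\frac{J_{ij}}{\Gamma_i}\le\big(I(p_j:p_u)-t_0-e_0\big)_+.$$

The right side is at most $K(p_j)$. Together with symmetry this proves (3.2).

Now divide the last display by $\Gamma_j$ and average over $j$. By (A.2) for $u'$, with $z=p_u$ and $t=t_0$, the result is at most $(I(p_u:p_{u'})-t_0)_+\le(K(p_u)-\varepsilon)_+$. □

**Proof (Theorem 1).** By Lemmas 1 and 2, we may take $\gamma_w=1$ at passive nodes and $\gamma_w=\beta_w$ at active ones. We treat general $\kappa$ first. At an active inner node, the length assumption and purity give

$$\gamma_w^\kappa K(q_w)\le\beta_w^\kappa\,l(q_w)+O(\log n)\le l(p_w)+O(\varepsilon)\le K(p_w)+O(\varepsilon).$$

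At a passive node the inequality between the outer terms holds by definition. For a child $c$ of a non-root node $w$ of height $l$, we obtain

$$\gamma_w^\kappa K(p_c)\le\alpha_lK(p_w)+O(\varepsilon).$$

Start from $K(p_u),K(p_{u'})\le\alpha_hQ+\varepsilon$ and iterate down to a leaf. All $\alpha_l$ and $\gamma_w$ are at most 1, so the errors at most add up. With $F=QA$ and some positive $\eta=O(h\varepsilon)$, every leaf of either subtree satisfies

$$\Gamma_i^\kappa\,K(p_i)\le F+\eta.\tag{A.3}$$

In particular $\Gamma_i^\kappa\le\Lambda(F+\eta)/Q$, and (3.3) gives

$$\mathbb E J_{ij}\le\alpha_hQ\,\big(\Lambda(F+\eta)/Q\big)^{2/\kappa}.\tag{A.4}$$

Since $\bar I(u,u')\le\mathbb EJ_{ij}+e$, this proves (3.5).

Now let $\kappa=1$. Inserting (A.3) into (3.2) gives

$$\mathbb E_i\Big[J_{ij}\frac{K(p_i)}{K(p_j)}\Big]\le F+\eta,\qquad\mathbb E_j\Big[J_{ij}\frac{K(p_j)}{K(p_i)}\Big]\le F+\eta.$$

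As in Schur's test, average each inequality over its remaining index, add them, and use $y+1/y\ge2$. Since $J_{ij}\ge0$,

$$\mathbb EJ_{ij}\le F+\eta.\tag{A.5}$$

Put $\theta=\alpha_h\Lambda^2A$. If $\theta\ge1$ or $F\le\eta$, then (A.5) implies (3.4). Otherwise (A.4) gives

$$\mathbb EJ_{ij}\le\theta(F+\eta)^2/F\le\theta F+3\eta,$$

and (3.4) follows again. □

**Proof (Corollary 1).** Choose $h$ with $b^{h-1}\le d<b^h$, so that $A\le ad^{-\nu}$. Group the leaves into blocks according to their ancestors of height $h-1$. If $d\le j-i<2d$, then $j$ lies in one of the $2b$ blocks following that of $i$. These pairs of blocks contain at most $2bNd$ pairs of leaves, while at least $d(N-2d)\ge Nd/2$ pairs have the required distance. After adding $O(\log n)$ to make every term nonnegative, the required mean is thus at most $4b$ times the bound (3.4). □

**Proof (Theorem 2).** *Construction.* Let $L$ be a multiple of $a=k^{h+r}$, and number positions from 0. For $l(s)=(k-1)l(p)$, let $p*s$ have the bits of $p$ at the positions divisible by $k$ and those of $s$ elsewhere, both in order. Let $\sigma(p)$ be $p$ with the bits at positions divisible by $k^r$ moved to the front.

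- The root has $L$ bits.
- A non-root node of height at least 2 has $q_w=(p_w*s_w)000$.
- At every node of height at least 2, the first $L$ bits are cut into $k$ equal cells. Each cell is the parameter of two children.
- Nodes of height 1 or 0 have $q_w=\sigma(p_w)11$. Each leaf reads the first $Lk^{-r-1}$ bits of its parent.

Let $R$ be the concatenation of the root and all $s_w$, chosen with $K(R)\ge l(R)-1$. Apart from suffixes, every node string and parameter is a selection of bits of $R$ whose positions can be described in $O(\log L)$ bits. The complexity of any tuple of them is therefore the number of distinct positions selected, up to $O(\log L)$. Indeed, a shorter description together with the remaining bits would compress $R$.

This gives purity and the stated values of $\alpha_l$, $Q$ and $\Lambda$. Assumption (A1) holds because the bits of $s_w$ occur only in the subtree of $w$. Assumption (A2) holds because active nodes have $\beta_w=1/k$, $l(q_w)=L+3$ and $l(p_w)=L/k$.

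*Shared bits.* By induction, a parameter at depth $t\le h-1$ has root bits exactly at the positions divisible by $k^{t-1}$. They form one of the $k^t$ equal blocks of the root, namely the block indexed by the sequence of cells chosen. Each leaf consequently holds

$$Lk^{-1-\max\{r,h-2\}}\sim k^{\min\{r,h-2\}}QA$$

root bits, which is property 3.

Let $u,u'$ read the same cell. Leaves below them can share only root bits. They share all of these if their remaining $h-2$ choices of cells agree, and none otherwise. Agreement has probability $k^{-(h-2)}$. This proves property 2 and the value of $\bar I(u,u')$. Finally, $QA\sim Lk^{-(h-1)-r}$ and $\alpha_h\Lambda^2A\sim k^{r-(h-2)}$, which completes property 1.

*Shortest features.* Let $U_0$ be an optimal prefix machine, and choose an integer $\lambda$ with $2^\lambda\ge48a(2k)^h$. On auxiliary input $p$, define a new machine by

$$1\mapsto\sigma(p)11,\qquad01s\mapsto(p*s)000,\qquad0^\lambda g\mapsto U_0(g,p),$$

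where $l(s)=(k-1)l(p)$. This machine is prefix-free and optimal. The programs $1$ and $01s$ satisfy the length condition for features. The program $1$ is the shortest of all, so it is a shortest feature at heights 0 and 1. It cannot produce a string ending in $000$, and all programs $01s$ that produce a given string have the same length. It remains to exclude features $0^\lambda g$ at the interleaving nodes.

Let $B_t$ be the set of strings of length $t$ that have such a feature. A pair $(g,p)$ accounts for at most one string, of length greater than $\lambda+l(g)+l(p)$. Kraft's inequality gives

$$\sum_{t\le M}2^{-t}|B_t|\le\sum_{l(p)<M}2^{-l(p)-\lambda}=M2^{-\lambda}.$$

Take $M=3Ta$ for any integer $T\ge1$. One of the $T$ values $L\in\{(T+1)a,\dots,2Ta\}$ then has $2^{-L}|B_{L+3}|\le24a2^{-\lambda}$.

For uniform $R$, each $p_w*s_w$ is uniform on $L$ bits. There are fewer than $(2k)^h$ interleaving nodes, so at least half of all $R$ avoid $B_{L+3}$ at all of them. By Kraft's inequality, one such $R$ has $K(R)\ge l(R)-1$. It yields a BCH. □

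**Proof (Theorem 3).** By (3.3), the bound (5.1) follows once we show that $\gamma$ is a sharing rate.

*Linear patterns.* Taking for $Z$ a nonzero $V_c$ shows $\gamma\ge1/b$. Clearly $\gamma\le1$, with equality exactly when some nonzero $Z$ lies in every $V_c$.

Fix $z$ and put $g(Z)=L\dim Z-K(ZY|z)$. By the relations of Sect. 2, up to $O(\log n)$ the function $g$ vanishes at 0, is increasing, and satisfies

$$g(X)+g(Z)\le g(X\cap Z)+g(X+Z).$$

We claim that these three properties imply $\sum_cs_cg(V_c)\le g(V)+O(\log n)$ for all weights $s_c\ge0$ with

$$\sum_cs_c\dim(Z\cap V_c)\le\dim Z\quad\text{for all }Z\subseteq V.\tag{A.6}$$

We use the induction on critical subspaces from [9]. It involves boundedly many inequalities with bounded coefficients, so we omit the errors. Discard all zero $V_c$. The weights satisfying (A.6) then form a polytope in which every $s_c\le1$, and it suffices to treat its vertices.

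Suppose that at a vertex no subspace other than $0$ and $V$ gives equality in (A.6). Then at most one weight is nonzero, and the claim follows from monotonicity. This includes the case $\dim V\le1$.

Otherwise let $Z\ne0,V$ give equality. Condition (A.6) holds for the subspaces $V_c\cap Z$ of $Z$. It also holds for the subspaces $(V_c+Z)/Z$ of $V/Z$, since for $X\supseteq Z$

$$\dim\big((X\cap(V_c+Z))/Z\big)=\dim(X\cap V_c)-\dim(Z\cap V_c).$$

Apply the induction hypothesis to $g$ on $Z$ and to $g-g(Z)$ on $V/Z$:

$$\sum_cs_cg(V_c)\le\sum_cs_cg(V_c\cap Z)+\sum_cs_c\big(g(V_c+Z)-g(Z)\big)\le g(V).$$

This proves the claim. Take $s_c=1/(b\gamma)$. Since $I(z:p_c)\le g(V_c)+O(\varepsilon)$ and $g(V)\le I(z:q_w)+O(\varepsilon)$, we obtain (3.1).

*Memoryless patterns.* The quotient defining $\gamma$ is at most 1, with equality exactly when $\mu'/\mu$ is determined by each coordinate alone. Reweighting $\mu$ by a function of one nonconstant coordinate gives $\gamma\ge1/b$. Reweighting it by a common nonconstant function, if there is one, gives $\gamma=1$.

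If there is none, we obtain $\gamma<1$ in the manner of Ahlswede and Gács [13]. Away from $\mu$ the quotient is continuous and less than 1. As $\mu'\to\mu$, with $\phi=\mu'/\mu-1$ and norms in $L^2(\mu)$, it equals

$$\frac1b\sum_c\frac{\|\mathbb E[\phi\mid\text{coordinate }c]\|^2}{\|\phi\|^2}+o(1).$$

The main term is less than 1 on the compact unit sphere of mean-zero functions. Hence $\gamma<1$.

Next, every distribution $\rho\ll\mu^L$ on arrays, with row marginals $\rho_c$, satisfies the tensorized inequality (cf. [11])

$$\frac1b\sum_cD(\rho_c\|\mu_c^L)\le\gamma\,D(\rho\|\mu^L).\tag{A.7}$$

To see this, expand both sides column by column. By convexity, conditioning on all earlier columns instead of the earlier entries of row $c$ can only increase the left side. The definition of $\gamma$ then applies to each conditional law.

We pass to individual strings by the counting method of [14]. Let $G$ be the set of $b\times L$ arrays $Y'$ with empirical distribution $\mu$ and $K(Y'_c|z)\le K(Y_c|z)$ for all $c$. It contains $Y$ and can be enumerated from $z$ and $O(\log n)$ further bits, so $K(Y|z)\le\log|G|+O(\log n)$. For $\rho$ uniform on $G$,

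$$D(\rho\|\mu^L)=LH(\mu)-\log|G|\le I(z:q_w)+O(\varepsilon).$$

The marginal $\rho_c$ is supported on at most $2^{K(Y_c|z)}$ rows, each of $\mu_c^L$-probability $2^{-LH(\mu_c)}$. Since $K(Y_c)\le LH(\mu_c)+O(\log n)$,

$$D(\rho_c\|\mu_c^L)\ge LH(\mu_c)-K(Y_c|z)\ge I(z:p_c)-O(\varepsilon).$$

Substitution into (A.7) gives (3.1).

*Optimality for linear patterns.* Let $Z$ attain $\gamma$, put $Z_c=Z\cap V_c$, and let $L=L'(\dim Z)^{2(h-1)}$. We build a hierarchy of depth $h$ whose bits are linear forms in an incompressible string $R$. An inner node holds a matrix $Y_w$ followed by $V_1Y_w,\dots,V_bY_w$, which are the parameters of its children. Leaves equal their parameters.

The root matrix consists of $mL$ bits of $R$. At any other inner node, the feature supplies unused bits of $R$ so that, together with the parameter, they span a space $E_w$ of forms of dimension $mL$. Any identification of $E_w$ with $V\otimes\mathbb F_2^L$ defines a matrix $Y_w$, and child $c$ then receives the forms in $V_c\otimes\mathbb F_2^L$.

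All identifications will be computable from $L$ and $h$. As in the proof of Theorem 2, complexities then equal the dimensions of the corresponding spaces of forms, up to $O(\log L)$. Thus every inner node follows the pattern. Assumption (A1) holds because new bits occur only in their own subtree.

The first two children $u,u'$ of the root receive a common space of dimension at least $L$. Identify an $L$-dimensional subspace of it with

$$Z^{\otimes2(h-1)}\otimes\mathbb F_2^{L'}.$$

Assign the first $h-1$ factors to the successive inner levels of the subtree of $u$, and the next $h-1$ factors to those of $u'$. Inductively, a node holds the subspace in which each factor used earlier on its path is replaced by the corresponding $Z_c$. Singling out the factor of its own level, write this subspace as $Z\otimes M$, where $\dim M\le L$. Embed $M$ in $\mathbb F_2^L$, and extend the resulting inclusion $Z\otimes M\to V\otimes\mathbb F_2^L$ to an identification of $E_w$. Child $c$ then receives $Z_c\otimes M$, which continues the induction.

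Two leaves below $u$ and $u'$ restrict disjoint sets of factors. If their paths use the children $c_1,\dots,c_{2(h-1)}$, their spaces intersect in dimension at least

$$L\prod_{t=1}^{2(h-1)}\frac{\dim Z_{c_t}}{\dim Z}.$$

The $c_t$ are independent and uniform, so the mean of this expression is $L\gamma^{2(h-1)}$. □
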